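# Complete correction of phase noise by heralded Gaussian operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian operations cannot correct Gaussian noise. They can reduce stochastic phase noise, but unitary averaging, for example, leaves an error that persists however many channel uses are combined. We prove that heralded Gaussian operations can remove phase noise to any accuracy. For a known phase distribution, independent channel uses and ideal local operations, this is possible if and only if the distribution is not uniform, that is, exactly when the channel is not entanglement breaking. A mean-square error $\varepsilon$ is reached with polynomially many modes and polynomial energy in $1/\varepsilon$, although the exponents are large. With two-way classical communication and local memories, the expected number of channel uses, including all failures, is $\exp[O(\ln^2(1/\varepsilon))]$. A second heralded protocol uses $O(\varepsilon^{-2})$ channel uses per attempt and corrects sufficiently small, bounded fluctuations of phases, mode couplings and squeezing.

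## I. Introduction

Gaussian states, Gaussian unitaries and homodyne detection form the standard toolbox of *continuous-variable* quantum information [1]. Their limitations under Gaussian noise are well understood: they can neither distil entanglement from Gaussian states [2] nor correct a Gaussian channel [3]. Stochastic phase noise lies outside these no-go theorems, because an average over phase rotations is not a Gaussian channel.

This opening has been explored for two decades. Gaussification protocols [4,5] were adapted to phase-diffused squeezed and entangled states [6], iterated experimentally with the aim of eliminating decoherence [7], and analysed in the limit of many copies [8]. More recently, unitary averaging (UA) [9] was used to protect an unknown signal by spreading it over several noisy channel uses and heralding on the vacuum [10]. Swain, Ralph, Eisert and Walk gave tomography guarantees for the resulting approximately Gaussian states [11].

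A pure Gaussian output need not, however, be the state that was sent. If one arm of a two-mode squeezed vacuum with parameter $r$ undergoes UA over $n$ channel uses, then at fixed phases the output has parameter $r'$, where [10,11]

$$
\tanh r'=\Big|\frac1n\sum_{j=1}^n e^{i\phi_j}\Big|\tanh r\;\xrightarrow{\,n\to\infty\,}\;s\tanh r,\qquad s:=|\mathbb E\,e^{i\phi}|. \tag{1}
$$

The fluctuations are thus converted into an attenuation that further averaging does not remove. With unrestricted operations there is no such obstruction: the quantum capacity of a dephasing channel is the relative entropy between its phase density and the uniform density [12]. This leaves open whether complete correction requires a non-Gaussian operation.

Here we show that it does not. Every phase noise channel that can carry entanglement at all can be corrected to arbitrary accuracy by ideal, heralded Gaussian operations. The phase distribution must be known, but it may be singular or arbitrarily close to uniform. We also modify UA so that, for suitably bounded noise, its residual effect is a known Gaussian unitary that can be undone.

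## II. Gaussian correction of phase noise

We first specify the channel, the allowed operations and the error measure, and then state the results.

### A. Setting considered

Let $\mu$ be a probability measure on the torus $\mathbb T^d$. Alice sends $d$ modes to Bob through

$$
\mathcal P_\mu(\rho)=\int\mu(d\phi)\,U_\phi\rho U_\phi^\dagger,\qquad U_\phi=\exp\Big(i\sum_{l=1}^d\phi_l a_l^\dagger a_l\Big). \tag{2}
$$

Phases within one use may be correlated. Different uses are independent, and both parties know $\mu$.

A *Gaussian protocol* consists of local Gaussian state preparation, Gaussian unitaries, homodyne detection, discarding, classical randomness and classical communication. These operations are ideal. In a *heralded* protocol, the measurement record is used to accept or reject a run, and acceptance must have positive probability. We use no photon detectors, infinitely squeezed states or conditioning on exact outcomes.

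### B. Preliminaries

We take $[x,p]=2i$, so that the vacuum covariance matrix is the identity. For a state shared by Alice and Bob, define

$$
\mathcal V:=\big\langle(x_B-x_A)^2+(p_B+p_A)^2\big\rangle. \tag{3}
$$

For several pairs of modes we sum over the pairs. A two-mode squeezed vacuum has $\mathcal V=4e^{-2r}$, whereas every separable state has $\mathcal V\ge4$ [13].

The two observables in Eq. (3) commute. Unit-gain teleportation with the shared state displaces the input by a random vector distributed according to their joint law [14]. Hence $\mathcal V$ is the mean-square displacement error of the resulting channel, for every input.

### C. Main results

We ask: *for which phase distributions can Gaussian protocols make $\mathcal V$ arbitrarily small?*

**Theorem 1 (Complete Gaussian correction of phase noise).** *Consider the setting above. If $\mu$ is uniform, then $\mathcal P_\mu$ is entanglement breaking and every protocol has $\mathcal V\ge4$. Otherwise there is a constant $C$, depending only on $\mu$, such that the following hold for every $0<\varepsilon\le1/2$.*

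1. *A heralded Gaussian protocol with at most $C\varepsilon^{-118}$ channel uses produces a two-mode state with $\mathcal V\le\varepsilon$. Its squeezing factors and displacements are polynomial in $1/\varepsilon$.*
2. *With two-way classical communication and ideal local memories, the same state is obtained with certainty, using at most $\exp[C\ln^2(1/\varepsilon)]$ channel uses in expectation.*
3. *Both statements remain true if every transmitted quadrature also receives independent additive Gaussian noise of known variance $\vartheta\le\varepsilon^{58}/C$.*

The exponents are not optimised. Part 3 covers sufficiently weak loss, since loss of transmissivity $\eta$ followed by amplification gives $\vartheta=2(1-\eta)/\eta$.

The proof, in Appendices A and B, has three steps. First, we reduce every nonuniform $\mu$ to a single-mode phase density proportional to $1+v\cos k\phi$. Second, we write the accepted ensemble of Algorithm 1 exactly as a three-parameter mixture of product distributions. Third, a quantitative Laplace estimate for this mixture controls both the error and the heralding probabilities.

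**Corollary 2 (Faithful transmission).** *Let $\mu$ be nonuniform. With the resources of Theorem 1(2), Alice can transmit one mode of an arbitrary state, with mean photon number at most $E$ in that mode, so that the joint state changes by at most $\sqrt{\varepsilon(E+1/2)}$ in trace distance.*

*Proof.* Alice teleports the mode once heralding has succeeded. Purify the input. The generator of a displacement $\Delta$ has variance at most $|\Delta|^2(4E+2)/4$. The squared overlap between the displaced and original states is therefore at least $1-|\Delta|^2(E+1/2)$. Average over $\Delta$ and apply the Fuchs–van de Graaf inequality. $\square$

The second theorem treats noise whose realisations need not commute. Write a symplectic matrix $S$ in position and momentum blocks $S_{xx},S_{xp},S_{px},S_{pp}$.

**Theorem 3 (Correction of bounded Gaussian-unitary noise).** *Suppose that each use of a $d$-mode channel applies the Gaussian unitary of an independent random symplectic matrix $S$ of known distribution. Assume that, almost surely,*

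$$
\|S\|_\infty\le K,\qquad S_{xx}+S_{xx}^{\mathrm T}\succeq K^{-1}I. \tag{4}
$$

*For $0<\varepsilon\le1$, a heralded Gaussian protocol with $\lceil\varepsilon^{-2}\rceil$ channel uses, and ancillas squeezed to variance $\varepsilon$, produces $d$ pairs with $\mathcal V\le C\varepsilon$. The constant $C$ depends only on $d$ and $K$.*

The proof is in Appendix C. Condition (4) holds for phases confined to a closed subinterval of $(-\pi/2,\pi/2)$. It also holds for random interferometers $U$ with $\|U-I\|_\infty\le c<\sqrt2$, and for all sufficiently small bounded perturbations of the identity.

## III. The phase-locking protocol

By Lemma 5 in Appendix A, we may assume a single-mode channel with phase density

$$
q(\phi)=\frac{1+v\cos k\phi}{2\pi},\qquad k\in\mathbb N,\quad 0<v\le\tfrac12. \tag{5}
$$

Let $N$ be a large power of two, and set

$$
L=N^{14},\qquad\alpha=N^{28},\qquad V=N^2\alpha^2,\qquad n=N^{118}. \tag{6}
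$$

The source is the two-mode Gaussian state of Lemma 6. Its transmitted mode has mean $(\alpha,0)$ and covariance $\operatorname{diag}(L^2,V)$.

**Algorithm 1: Gaussian phase locking**

1. Alice prepares $n$ source pairs and sends one mode of each to Bob.
2. Bob makes a nondemolition measurement of $x$ on each received mode, with pointer variance $\alpha^2/2$. He accepts the outcome $o$ with probability $e^{-(o-\alpha)^2/\alpha^2}$.
3. The pairs are merged in a binary tree. At each merge, both parties apply a balanced beam splitter and keep the sum mode.
   - Alice measures $p$ on her difference mode and accepts $o$ with probability $e^{-L^2o^2/2}$.
   - Bob measures both quadratures of his difference mode with added noise covariance $\operatorname{diag}(N,1/N)$. He accepts $(o_1,o_2)$ with probability $e^{-o_1^2/(2N)-No_2^2/2}$.
4. When one pair remains, Bob applies the fixed displacement specified in Appendix B. Both parties apply $(x,p)\mapsto(\alpha\sqrt N\,x,\;p/(\alpha\sqrt N))$.

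The mechanism can be described informally as follows. On a bright carrier, a small phase shift acts mainly as a displacement of $p$. The tests in step 3 select runs in which all phases nearly agree. The common phase then carries the weight $q(\phi)^n$, which concentrates at the maxima of $q$, however shallow they are. Step 2 selects the maximum at zero.

The remaining noise in $p$ is large, with variance of order $\alpha^2$. A rotation, however, conserves $x^2+p^2$. Since the tests confine $p$ to a narrow range, they force the noise in $x$ down to a variance of order $(N\alpha)^{-2}$. The *product* of the two variances is thus of order $N^{-2}$, and step 4 makes each of order $1/N$.

## IV. Comparison with existing results

Algorithm 1 uses the recursive architecture of Browne, Eisert, Scheel and Plenio [4] and the Gaussian acceptance rules of Campbell and Eisert [5]. Those works, and the asymptotic analyses of phase-diffused states [8], determine limits of the iteration for a given input and filter. The new ingredients here are a displaced source and filters whose scales make the channel error vanish, together with estimates that are uniform in those scales. We know of no earlier proof that Gaussian operations correct phase diffusion of fixed strength to arbitrary accuracy.

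Continuous-variable stabiliser codes [15] correct errors that leave most modes untouched, whereas phase diffusion acts on every mode. Distillation from mixtures of Gaussian states was studied in Ref. [16]. Our result concerns a channel, so Alice may increase her input squeezing as $\varepsilon$ decreases. This is why it is compatible with the no-go theorems [2], which apply to each fixed phase realisation.

For heralded UA, Eq. (1) gives a limiting error of at least $4(1-s)/(1+s)$, whatever the input squeezing. A similar floor holds for every decoder that is a fixed Gaussian channel, as in the setting of Ref. [3].

**Proposition 4 (Error floor for Gaussian-channel decoders).** *Let $d=1$. Suppose Alice prepares any Gaussian state, keeps one mode and sends the others through $\mathcal P_\mu$. If Bob applies a fixed Gaussian channel with one output mode, then $\mathcal V\ge4(1-s^2)$.*

*Proof.* In phase space, Bob's output is $b+\sum_jG_jR_{\phi_j}X_j$. Here $X_j$ are the inputs, $R_\phi$ is a rotation, the $G_j$ are $2\times2$ matrices, and $b$ is independent noise. Put $g=\sum_j\det G_j$ and $\bar R=\mathbb ER_\phi$. The error vector is a sum of mutually uncorrelated terms,

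$$
b+\Big[\sum_jG_j\bar RX_j-(x_A,-p_A)\Big]+\sum_jG_j(R_{\phi_j}-\bar R)X_j .
$$

Complete positivity gives the first term total variance at least $2|1-g|$. Two observables with commutator $2i\lambda$ have total variance at least $2|\lambda|$, so the bracket contributes at least $2|1-s^2g|$. Apply the same relation at fixed $\phi_j$ and use $\mathbb E\det(R_\phi-\bar R)=1-s^2$. The last sum then contributes at least $2(1-s^2)|g|$. The total is convex and piecewise linear in $g$, with minimum $4(1-s^2)$ at $g=1$. $\square$

## V. Example: Removing the floor of unitary averaging

Consider symmetric phase noise with $|\phi|\le\phi_0<\pi/2$. The protocol of Theorem 3 is UA with two changes: the ancillas are squeezed in $p$, and the herald measures $x$. Ordinary UA averages $e^{i\phi}$, and an average of unit complex numbers lies inside the unit disc. The modified protocol instead averages the coefficients in

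$$
x_{\rm in}=x_{\rm out}\sec\phi+p_{\rm in}\tan\phi,\qquad p_{\rm out}=x_{\rm out}\tan\phi+p_{\rm in}\sec\phi ,
$$

with weight proportional to $\sec\phi$. The limiting map is

$$
(x,p)\mapsto(x/\lambda,\lambda p),\qquad\lambda=\frac{\mathbb E\sec^2\phi}{\mathbb E\sec\phi}.
$$

This is a known squeezer, which Bob can invert.

Gaussian phase diffusion of variance $\nu$ has full support and violates condition (4). Theorem 1 nevertheless applies for every finite $\nu$. It also applies to $q(\phi)\propto1+\frac12\cos2\phi$. For this density $s=0$, so the limiting UA output is the vacuum and Proposition 4 gives $\mathcal V\ge4$.

## VI. Discussion and conclusion

For known phase noise that is independent between uses, ideal Gaussian operations with heralding correct exactly the same channels as unrestricted quantum operations. In particular, the attenuation left by UA is a feature of that protocol and not a limit on Gaussian processing.

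Theorem 1 establishes possibility with quasi-polynomial overhead, and its parameters are far from experimental values. It gives neither a positive rate at vanishing error nor a correction of fixed loss. Two questions remain: whether polynomial overhead is possible, and whether adaptive Gaussian decoding with nonlinear feedforward can achieve complete correction without heralding or backward communication.

## Appendix A: Phase-space conventions and preparatory lemmas

All states used to build the shared resource have nonnegative Wigner functions, which we treat as probability densities. A phase shift acts as the rotation $R_\phi$. A Gaussian measurement reports phase-space coordinates with the appropriate independent Gaussian noise. Heralding reweights the density by the acceptance probability. The quantity $\mathcal V$ is the corresponding classical second moment.

**Lemma 5.** *If $\mu$ is nonuniform, one use of $\mathcal P_\mu$ and local Gaussian operations simulate the single-mode channel with density (5), where $k$ and $v$ depend only on $\mu$. Known additive noise of variance $\vartheta\le1$ carries over unchanged.*

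*Proof.* Choose $\mathbf k\in\mathbb Z^d\setminus\{0\}$ with $\mathbb Ee^{i\mathbf k\cdot\phi}\neq0$, and set $v=|\mathbb Ee^{i\mathbf k\cdot\phi}|/2$. After relabelling and possibly negating $\mathbf k$, we have $k:=k_1>0$.

Alice sends coherent states in modes $2,\dots,d$. Bob heterodynes them and records the arguments $\hat\phi_l$ of the outcomes. Put $\Theta=\sum_{l\ge2}k_l\hat\phi_l$ and $\beta=\mathbb Ee^{i(k\phi_1+\Theta)}$. The estimates converge in probability to the true phases as the amplitudes grow, uniformly for $\vartheta\le1$. A fixed amplitude therefore ensures $|\beta|\ge v$.

Bob rotates mode 1 by a random angle $\chi$ with density

$$
\frac1{2\pi}\Big[1+\frac{v}{|\beta|}\cos(k\chi-\Theta+\arg\beta)\Big].
$$

Averaging over $\phi_1$ and $\Theta$ shows that $\phi_1+\chi$ has density (5). The additive noise is isotropic, so its law and independence are unaffected. $\square$

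**Lemma 6.** *Let $V_xV_p\ge4$. There is a two-mode Gaussian state in which one mode has phase-space point $X\sim\mathcal N((\alpha,0),\operatorname{diag}(V_x,V_p))$ and the other satisfies*

$$
(x_A,-p_A)=X+\delta,\qquad\delta\sim\mathcal N\big(0,\operatorname{diag}(2/V_p,2/V_x)\big),
$$

*with $\delta$ independent of $X$.*

*Proof.* Squeezing both modes equally reduces the claim to $V_x=V_p=b\ge2$. The uncertainty relation then reads $(b+2/b\pm1)(b\mp1)\ge b^2$. The left side equals $b^2+1\mp2/b$. $\square$

## Appendix B: Proof of Theorem 1

For uniform $\mu$, the channel measures and reprepares in the Fock basis. Every shared state is then separable, and $\mathcal V\ge4$.

Otherwise we apply Lemma 5 and analyse Algorithm 1 with $\vartheta\le(N\alpha)^{-2}=N^{-58}$. Constants $c,C$ and implicit constants depend only on $k$ and $v$, and $N$ is sufficiently large. A quantity is *negligible* if it is $O(e^{-cN})$. The proof introduces two auxiliary Gaussian variables, in the manner of a Hubbard–Stratonovich transformation, and then applies Laplace's method.

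### 1. The accepted ensemble

For one pair, let $X=(x,p)$ be the transmitted point and $X'=(x',p')=R_\phi X$. After step 2, Bob's point is

$$
Y=(y,u)=X'+\xi,\qquad\xi\sim\mathcal N\big(0,\operatorname{diag}(\vartheta,\vartheta+2\alpha^{-2})\big),
$$

where $2\alpha^{-2}$ is the measurement back-action. The test in step 2 contributes the weight $f(y)=2^{-1/2}e^{-(y-\alpha)^2/(2\alpha^2)}$.

Consider a subtree with $M$ leaves. Its $M-1$ difference modes form an orthonormal basis of the complement of the constant vector. Bob's merge tests therefore contribute

$$
2^{1-M}\exp\Big[-\frac12\sum_j(Y_j-\bar Y)^{\mathrm T}\Gamma^{-1}(Y_j-\bar Y)\Big]=M(2\pi)^{M-1}\int d^2m\prod_jg_\Gamma(m-Y_j).
$$

Here $\bar Y$ is the empirical mean, $\Gamma=\operatorname{diag}(2N,2/N)$, and $g_\Gamma\le1$ is the centred Gaussian density with covariance $\Gamma$.

After averaging over $\delta$, each of Alice's tests multiplies the density of a difference component $\tilde p$ by $3^{-1/2}e^{-L^2\tilde p^2/6}$. This changes its variance from $V$ to $a^2=(V^{-1}+L^2/3)^{-1}$ and contributes a factor $a/\sqrt{3V}$. The sum component keeps variance $V$. Equivalently,

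$$
p_j=h+\zeta_j,\qquad\zeta_j\sim\mathcal N(0,a^2),\qquad h\sim\mathcal N(0,V'/M),\qquad V'=V-a^2,
$$

with all these variables independent. The sum component of $\delta$ is independent of every test.

Let $\mathbb E_h$ average over independent $x\sim\mathcal N(\alpha,L^2)$, $\zeta$, $\xi$ and $\phi\sim q$, with $p=h+\zeta$. Define

$$
Z(h,m)=\mathbb E_h[f(y)g_\Gamma(m-Y)],\qquad F=\ln Z-\frac{h^2}{2V'},\qquad J_M=\int e^{MF}\,dh\,d^2m .
$$

The probability that the whole subtree is accepted is exactly

$$
P_M=\gamma^{M-1}M^{3/2}(2\pi V')^{-1/2}J_M,\qquad\gamma=2\pi a/\sqrt{3V}. \tag{B1}
$$

The accepted ensemble is generated as follows. Draw $(h,m)$ with density $e^{MF}/J_M$. Then draw the $M$ sites independently from the single-site law reweighted by $f(y)g_\Gamma(m-Y)/Z$.

### 2. The maximum of $F$

Introduce coordinates $t=(z,\theta,\psi)$ through

$$
h=\alpha\psi,\qquad m=R_\theta(x_0,h),\qquad x_0=\alpha+Lz,
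$$

on the domain $\mathcal D=\{|z|,|\psi|\le N^2,\ -\pi<\theta\le\pi\}$. The volume element is $\alpha Lx_0\,dt$, which is comparable to $\alpha^2L\,dt$. Put

$$
\mathcal B=\{|t|\le N^{-3}\},\qquad\omega=\frac{\alpha^2}{V'}\in[N^{-2},2N^{-2}],\qquad\Lambda=\operatorname{diag}\Big(1,\frac{vk^2}{1+v},\omega\Big).
$$

**Lemma 7.** *The function $F$ has a unique maximiser $t_*=(z_*,0,0)$, with $|z_*|<N^{-3}/2$. Its value $F_*$ satisfies $c\le\alpha Le^{F_*}\le C$. With $H(t)=(t-t_*)^{\mathrm T}\Lambda(t-t_*)$,*

$$
-H\le F-F_*\le-H/4\ \text{ on }\mathcal B,\qquad F\le F_*-cN^{-8}\ \text{ for all }(h,m)\text{ outside }\mathcal B. \tag{B2}
$$

*Proof.* Let $g$ be the density of $\mathcal N(\alpha,L^2)$. At fixed $p$, the map $(x,\phi)\mapsto X'$ has Jacobian $|x|$. For $|X'|>|p|$, the density of $X'$ is thus $D_++D_-$, where

$$
D_\pm(X';p)=\frac{g(\pm x)\,q(\phi_\pm)}{x},\qquad x=\sqrt{|X'|^2-p^2},\qquad\phi_\pm=\arg X'-\arg(\pm x,p),
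$$

and it vanishes for $|X'|<|p|$. Introduce an independent $w\sim\mathcal N(0,\Gamma)$, representing $m-Y$, and write $\sigma=(w,\xi,\zeta)$. Then

$$
Z=\mathbb E_\sigma\big[f(m_1-w_1)\,(D_++D_-)(m-w-\xi;\,h+\zeta)\big].
$$

Insert a smooth cutoff $\chi(\sigma/N)$ that equals one for $|\sigma|\le N/2$ and zero for $|\sigma|\ge N$.

*Tail contribution.* Write the part containing $1-\chi$ in the original integration variables $(x,p,\phi,\xi)$. Derivatives in $(h,m)$ then act only on the cutoff and on the Gaussian densities of $w=m-Y$ and $\zeta=p-h$. All components of $\sigma$ have variance at most $2N$, and differentiation costs only polynomial factors. This part and its first two derivatives are therefore uniformly negligible.

*Main contribution.* Take $|\sigma|\le N$ and put $\tilde w=R_{-\theta}(w+\xi)$. On $\mathcal D$,

$$
x^2=x_0^2-2x_0\tilde w_1-2h(\tilde w_2+\zeta)+|\tilde w|^2-\zeta^2,
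$$

$$
\phi_+=\theta+\arctan\frac{h-\tilde w_2}{x_0-\tilde w_1}-\arctan\frac{h+\zeta}{x}.
$$

Since $|h|\le\alpha N^2$ and $\alpha=L^2$, we obtain, in the $C^2(\mathcal D)$ norm and uniformly in $\sigma$,

$$
x=x_0+O(N^3),\qquad\phi_+=\theta+O(N^5/\alpha),\qquad\frac{m_1-w_1}{\alpha}=\cos\theta-\psi\sin\theta+O(N^2/L). \tag{B3}
$$

The term $D_-$ contains $g(-x)\le e^{-L^2/2}$, so it is negligible together with its derivatives. For $D_+$, Eq. (B3) and $N^5/L=N^{-9}$ give

$$
\ln(fD_+)=\ln c_0+\Phi(t)+O(N^{-9})\quad\text{in }C^2(\mathcal D), \tag{B4}
$$

where $c_0=q(0)/(2\sqrt\pi\,\alpha L)$ and

$$
\Phi(t)=-\frac{z^2}{2}+\ln\frac{q(\theta)}{q(0)}-\frac12(1-\cos\theta+\psi\sin\theta)^2 .
$$

Set $F_0=\Phi-\omega\psi^2/2$. It follows that $F=\ln c_0+F_0+O(N^{-9})$ in $C^2(\mathcal B)$. Throughout $\mathcal D$, we have $e^F\le c_0e^{F_0+O(N^{-9})}$ up to a negligible additive term.

*Shape of $F_0$.* On $\mathcal D$ we have $F_0\le-cN^{-2}|t|^2$. For $|\theta|\le\pi/k$, this follows from $\ln[q(\theta)/q(0)]\le-c\theta^2$. For the remaining angles, use $q(\theta)\le q(0)$ and

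$$
\frac12(1-\cos\theta+\psi\sin\theta)^2+\frac\omega4\psi^2\ge\frac\omega8(1-\cos\theta)^2\ge c\,\omega\theta^2 .
$$

Hence $F\le F(0)-cN^{-8}$ whenever $t\in\mathcal D$ and $|t|\ge N^{-3}/2$.

*Outside $\mathcal D$.* Here $e^F$ is negligible. If $|\psi|>N^2$, this follows from $Z\le1$ and $\omega\psi^2\ge N^2$. If $|\psi|\le N^2$, the contributions to $Z$ with $|\sigma|>N$ or $|x-\alpha|>LN$ are negligible. Any other contribution requires $|m|^2-h^2=x^2+O(\alpha N^3)$. This gives $\sqrt{|m|^2-h^2}=\alpha+O(LN)$ and so places $(h,m)$ in $\mathcal D$.

*Conclusion.* The maximum lies in $|t|<N^{-3}/2$. The Hessian of $F_0$ at zero is $-\Lambda$. On $\mathcal B$ we therefore have $\nabla^2F=-\Lambda+O(N^{-3})$, which lies between $-2\Lambda$ and $-\Lambda/2$. This proves uniqueness and Eq. (B2). Since $q$ is even, reflecting all momenta and phases shows that $F(z,-\theta,-\psi)=F(z,\theta,\psi)$. Uniqueness then forces $\theta_*=\psi_*=0$. $\square$

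The ellipsoid $\{H\le1/n\}$ lies in $\mathcal B$. Integrating over it gives a lower bound on $J_M$. For an upper bound, use $J_M\le e^{(M-1)F_*}J_1$ and $J_1\le\sqrt{2\pi V'}$, which follows from $P_1\le1$. Thus

$$
N^{-C}e^{MF_*}\le J_M\le N^Ce^{MF_*}\qquad(1\le M\le n). \tag{B5}
$$

Rescaling $t-t_*$ by $(n\Lambda)^{1/2}$ in Eq. (B2) also shows that, in the accepted ensemble with $M=n$,

$$
\mathbb E[nH\,1_{\mathcal B}]+\mathbb E[(nH)^2\,1_{\mathcal B}]\le C. \tag{B6}
$$

### 3. The error bound

Let $e=Y-X$ be the single-site error. Write $\mathbb E_t$ for expectation under the reweighted single-site law, and put $G(t)=\mathbb E_te$. Define

$$
\Delta=n^{-1/2}\sum_{j=1}^n\big(Y_j-X_j-G(t_*)\big).
$$

Conditional independence gives, for $i=1,2$,

$$
\mathbb E[\Delta_i^2\mid t]=\operatorname{Var}_te_i+n\,[G_i(t)-G_i(t_*)]^2. \tag{B7}
$$

For $t\in\mathcal B$, the factor $c_0e^{\Phi(t)}$ in Eq. (B4) cancels on normalisation. The first two moments of $e$ can therefore be computed as Gaussian averages over $\sigma$ with a weight $W_t(\sigma)$. This weight is supported on $|\sigma|\le N$ and is bounded in $C^2(\mathcal B)$, uniformly in $\sigma$. The discarded terms remain negligible in $C^2(\mathcal B)$, because $|e|\le C(\alpha+|\sigma|)$. We also use

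$$
|z-z_*|+|\theta|\le C\sqrt H,\qquad|t-t_*|\le CN\sqrt H .
$$

*Momentum error.* We have $e_2=(m_2-h)-w_2-\zeta$, with $m_2-h=O(\alpha|\theta|)$. The function $\mathbb E_t(w_2+\zeta)$ has bounded gradient. Consequently,

$$
\operatorname{Var}_te_2\le C,\qquad|G_2(t)-G_2(t_*)|\le C\alpha\sqrt H. \tag{B8}
$$

*Position error.* The identity $|X'|=|X|$ gives

$$
e_1=\xi_1+\frac{p^2-p'^2}{x+x'},\qquad p=h+\zeta,\qquad p'=m_2-w_2-\xi_2 . \tag{B9}
$$

On the support of $W_t$ we have $x+x'\ge\alpha$. Also $|h|+|m_2|\le C\alpha|t-t_*|$. The variables $\zeta,w_2,\xi_2$ have fourth moments $O(N^{-2})$, and $\xi_1$ has variance at most $(N\alpha)^{-2}$. Hence

$$
\operatorname{Var}_te_1\le C\big[(N\alpha)^{-2}+\alpha^2N^4H^2\big]. \tag{B10}
$$

The function $G_1$ is even under $(\theta,\psi)\mapsto(-\theta,-\psi)$, so its $\theta$ and $\psi$ derivatives vanish at $t_*$. On the line $\theta=\psi=0$ we have $h=m_2=0$. Differentiating the weighted average of Eq. (B9) along this line, with $\partial_z(x+x')=O(L)$, gives $|\partial_zG_1(t_*)|\le C/(N\alpha)$. Finally, $e_1=m_1-w_1-x$ and Eq. (B3) show that the second derivatives of $G_1$ are $O(\alpha)$ on $\mathcal B$. Taylor's theorem yields

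$$
|G_1(t)-G_1(t_*)|\le C\Big[\frac{\sqrt H}{N\alpha}+\alpha N^2H\Big]. \tag{B11}
$$

*Contribution from outside $\mathcal B$.* Bound $n-1$ of the single-site factors using Eq. (B2), and integrate the remaining one over $m$. For each site,

$$
\mathbb E\big[(1+|e|^2)1_{\mathcal B^c}\big]\le\frac{e^{(n-1)(F_*-cN^{-8})}}{J_n}\int dh\,e^{-h^2/(2V')}\,\mathbb E_h\big[1+|e|^2\big].
$$

The integral is polynomial in $N$, so Eq. (B5) makes the right side negligible. Since $|\Delta|^2\le2\sum_j|Y_j-X_j|^2+2n|G(t_*)|^2$, the quantity $\mathbb E[|\Delta|^21_{\mathcal B^c}]$ is negligible too.

Combining Eqs. (B6)–(B11), and using $n=\alpha^4N^6$, gives

$$
\mathbb E\Delta_1^2\le C\Big[\frac1{(N\alpha)^2}+\frac{\alpha^2N^4}{n}\Big]\le\frac{C}{(N\alpha)^2},\qquad\mathbb E\Delta_2^2\le C\alpha^2 .
$$

In step 4, Bob displaces by $-\sqrt n\,G(t_*)$. The vector $(x_B-x_A,p_B+p_A)$ then equals $\Delta-\delta$, where $\delta$ is independent with variances $2/(N\alpha)^2$ and $2/L^2$. The final squeezing multiplies the first second moment by $N\alpha^2$ and divides the second by the same factor. Thus $\mathcal V\le C/N$. Choosing $N=\Theta(1/\varepsilon)$ proves part 1, including the added noise of part 3.

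### 4. The number of channel uses

Build the tree recursively. When a merge fails, discard and rebuild only its two input blocks. The final accepted state is unchanged.

Equations (B1) and (B5) give $P_M=N^{\pm O(1)}(\gamma e^{F_*})^M$, uniformly for $M\le n$. In particular $P_1\ge N^{-C}$. A merge of two accepted blocks of size $M$ succeeds with probability

$$
P_{2M}/P_M^2\ge N^{-C},
$$

because the exponential factors cancel. The expected cost $T_M$ of an accepted block therefore satisfies $T_1\le N^C$ and $T_{2M}\le2N^CT_M$. There are $\log_2n=O(\ln N)$ levels, so $T_n\le\exp[O(\ln^2N)]$. This proves part 2 and completes part 3. $\square$

## Appendix C: Proof of Theorem 3

Constants here depend only on $d$ and $K$. The relation $(y,u)=S(x,p)$ has the standard generating-function form

$$
x=Py-Qp,\qquad u=Ty+P^{\mathrm T}p, \tag{C1}
$$

where $P=S_{xx}^{-1}$, and $Q=PS_{xp}$ and $T=S_{px}P$ are symmetric. Conversely, any invertible $P$ and symmetric $Q,T$ define the symplectic matrix

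$$
S(P,Q,T)=\begin{pmatrix}I&0\\T&I\end{pmatrix}\begin{pmatrix}P^{-1}&0\\0&P^{\mathrm T}\end{pmatrix}\begin{pmatrix}I&Q\\0&I\end{pmatrix}.
$$

Condition (4) bounds $P$, $Q$ and $T$, and gives $P+P^{\mathrm T}\succeq K^{-3}I$. These bounds survive averaging. Hence every average of the matrices $P$ has bounded inverse, and $S(P,Q,T)$ is Lipschitz on the convex hull of the possible triples.

Let $\mu'$ be the noise law reweighted by $|\det P|$ and normalised. Let $\bar S$ be the symplectic matrix built from the $\mu'$-means of $P,Q,T$.

*Protocol.* Set $n=\lceil\varepsilon^{-2}\rceil$. Alice prepares $d$ pairs from Lemma 6 with $\alpha=0$ and $V_x=V_p=2/\varepsilon$. She spreads each signal mode evenly over the $n$ uses with a real orthogonal interferometer. Its other inputs are squeezed vacua with covariance $\operatorname{diag}(1/\varepsilon,\varepsilon)$.

For a sequence $(x_j)$, write $x^0=n^{-1/2}\sum_jx_j$ for the signal component and $x^\perp$ for the ancillary components. Bob inverts the interferometer, measures $y^\perp$, and accepts with probability $e^{-|y^\perp|^2/(2\varepsilon)}$. He then applies $\bar S^{-1}$.

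*Accepted law.* Let hats denote empirical means over the $n$ uses. Summing Eq. (C1) gives

$$
x^0=\hat Py^0-\hat Qp^0+r_1,\qquad u^0=\hat Ty^0+\hat P^{\mathrm T}p^0+r_2, \tag{C2}
$$

where $(r_1,r_2)$ is a linear function of $(y^\perp,p^\perp)$ with bounded operator norm and rank at most $2d$.

At fixed momenta and noise matrices, change variables from $(x_j)$ to $(y_j)$, and then from $y^0$ to $x^0$. The Jacobian is $|\det\hat P|^{-1}\prod_j|\det P_j|$. The accepted law is therefore the following reference law, reweighted by $W=e^{-\varepsilon|x^\perp|^2/2}\le1$.

- The noise matrices have law proportional to $|\det\hat P|^{-1}\mu'^{\otimes n}$.
- Independently of them, $x^0,p^0,y^\perp,p^\perp$ are independent centred isotropic Gaussians. The first two have variance $2/\varepsilon$ per coordinate, and the last two have variance $\varepsilon$.

*Error estimate.* Since $|\det\hat P|$ is bounded above and below, $\hat S=S(\hat P,\hat Q,\hat T)$ satisfies $\mathbb E_{\rm ref}\|\hat S-\bar S\|_\infty^2=O(1/n)$. The rank and norm bounds give $\mathbb E_{\rm ref}|(r_1,r_2)|^2=O(\varepsilon)$. Equation (C2) now yields

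$$
\mathbb E_{\rm ref}\big|\bar S^{-1}(y^0,u^0)-(x^0,p^0)\big|^2=O\Big(\frac1{n\varepsilon}+\varepsilon\Big)=O(\varepsilon).
$$

By Eqs. (C1) and (C2), $\mathbb E_{\rm ref}|x^\perp|^2=O(1/\varepsilon+n\varepsilon)=O(1/\varepsilon)$. Jensen's inequality gives $\mathbb E_{\rm ref}W\ge c>0$, so reweighting increases the mean-square error by at most a constant factor. The independent source noise $\delta$ adds $2d\varepsilon$. Hence $\mathcal V\le C\varepsilon$. $\square$
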